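# On Unlimited Sampling with Missing Samples: The Critical Density Is Four Times Nyquist

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unlimited sampling theorem recovers a bandlimited signal from modulo samples at a rate that depends on the bandwidth and not on the amplitude. Its proof needs no decay of the signal, but it does need consecutive samples of a uniform grid. We ask how many of these samples can be dropped.

We show that any subset of any uniform grid whose density exceeds four times the Nyquist rate determines every bounded bandlimited signal, up to the unavoidable constant. The grid may be arbitrarily fine and the subset may have arbitrarily long gaps. The factor four cannot be lowered, and without a common grid no finite factor suffices.

The proof rests on two further results. First, a bounded bandlimited function that takes finitely many values on a set of integers of lower Beurling density above the Nyquist rate is periodic. Second, a nonconstant trigonometric polynomial of degree $d$ is rational at no more than $8d$ rational points of its period. Both are sharp.

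**Index Terms.** Bandlimited functions, Beurling–Malliavin density, missing samples, modulo, roots of unity, sampling theory.

## I. Introduction

Classical sampling theory is largely indifferent to where samples are taken: what matters is their density. This is why a linear acquisition system survives lost data. We determine how much of this property remains when the samples are folded.

### A. The Unlimited Sampling Theorem and Its Need for Consecutive Samples

Bhandari, Krahmer and Raskar [1] replace the clipping of an analog-to-digital converter by the map $\mathscr M_\lambda$, which reduces a real number modulo $2\lambda$ into $[-\lambda,\lambda)$. They recover an $\Omega$-bandlimited signal $g$ from $\mathscr M_\lambda(g(kT))$, $k\in\mathbb Z$, whenever $T\le 1/(2\Omega e)$. This is $2\pi e\approx17.08$ times the Nyquist rate $\Omega/\pi$. Their theorem is stated for finite energy, but the proof uses only a bound on $\|g\|_\infty$. It therefore covers signals that never die out.

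The method takes finite differences of order about $\log(\|g\|_\infty/\lambda)$, and so needs that many consecutive samples. If even one sample in a thousand is lost, such runs may not exist once the amplitude is large. This raises the following question.

> Is there a density, independent of the amplitude and of the clock, above which every set of surviving samples determines every bounded bandlimited signal?

There is reason to doubt it. An arbitrarily small perturbation of an arbitrarily fine grid can destroy uniqueness (Proposition 1), and subsets of a fine grid can approximate any sampling pattern.

### B. A Solution via Roots of Unity

The answer is nevertheless yes, for an arithmetic reason. Two signals have the same modulo samples when their difference, divided by $2\lambda$, is an integer at every sampling instant. We reduce to the case where this difference is periodic with a period commensurate with the clock. The sampling instants then become roots of unity at which a Laurent polynomial is rational, and we count them by reduction modulo $2$. The extremal case is the cosine, which is rational at exactly eight rational points of its period.

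### C. Contributions and Overview of Results

**C1)** We find the critical density for arbitrary subsets of a grid (Theorem 3). The proof requires a sharp count of rational values of trigonometric polynomials (Theorem 1) and a periodicity theorem for sequences with missing terms (Theorem 2).

**C2)** For patterns that are uniformly dense at this level, we show that unfolding is local and tolerates bounded noise (Theorem 4). This guarantee is qualitative: we do not estimate the window length or the noise level.

Our main result is the following.

**Theorem (Unlimited Sampling with Missing Samples).** *Let $T>0$ be arbitrary and let $X\subset T\mathbb Z$ have Beurling–Malliavin density greater than $4\Omega/\pi$. Then every bounded $\Omega$-bandlimited signal is determined by its modulo samples on $X$, up to an additive constant in $2\lambda\mathbb Z$. For $T=\pi/(6\Omega)$, the conclusion fails for a periodic set $X$ of density exactly $4\Omega/\pi$.*

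The hypothesis holds whenever the ordinary upper density of $X$ exceeds $4\Omega/\pi$. At the rate prescribed in [1], one may thus discard any $76\%$ of the samples.

### D. Related Problems in Other Fields and Recent Work

- **Finite-energy signals.** Uniform modulo sampling is injective at any rate above Nyquist [2], [3]. Romero and Shafkulovska [4] extend this to all separated sets of lower Beurling density above Nyquist, with stability under an energy bound. These results use the fact that only finitely many samples are folded. By Proposition 1, the theorem of [4] has no analogue for bounded signals at any density.

- **Signals without decay.** On a full grid, Yan et al. [5] lower the factor $2\pi e$ to any number above $\pi$. The sharper difference bound recorded in [6] gives any number above $3$. The guarantee for jittered samples in [5] requires the jitter to shrink as the amplitude grows. Periodic signals on full grids are studied in [7]. We know of no earlier amplitude-independent guarantee for bounded signals on arbitrary subsets of a grid.

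- **Finitely valued sequences.** By theorems of Szegő and Helson [8], a finitely valued sequence with a spectral gap is periodic. Versions for stationary processes appear in [9], [10]. These proofs predict each term from its predecessors, an idea that also drives [3] and our Lemma 2. They need *every* term to lie in a discrete set, whereas our missing terms are arbitrary real numbers.

- **Integer-valued entire functions.** This subject goes back to Pólya; see the survey [11]. The variants for subsets of the integers that we know of use transcendence methods and give no sharp relation between type and density.

- **Torsion points.** Theorem 1 extends Niven's theorem on the cosine [12]. Its first case uses the Galois argument of Beukers and Smyth [13], whose substitutions would give the bound $10d$. The sharp bound comes from reduction modulo a prime, a device familiar from work on the Manin–Mumford problem [14].

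### E. Organization of this Paper

Section II sets up the model, and Section III treats periodic signals. Section IV proves the general recovery conditions. Section V gives examples that establish sharpness, and Section VI concludes.

### F. Notation

We write $\mathcal B_\Omega$ for the bounded real functions on $\mathbb R$ with spectrum in $[-\Omega,\Omega]$. Equivalently, they extend to entire functions of exponential type at most $\Omega$. Zeros are counted with multiplicity. We use three classical facts about $f\in\mathcal B_\Omega$ [15].

- **(F1)** One has $|f(x+iy)|\le\|f\|_\infty e^{\Omega|y|}$ and $f'\in\mathcal B_\Omega$. Closed balls of $\mathcal B_\Omega$ are compact under locally uniform convergence in $\mathbb C$. If $f$ is nonconstant, then $f$ and $f'$ have the same positive type.
- **(F2)** If $f\not\equiv0$, then $\int_{\mathbb R}\frac{\log|f(x)|}{1+x^2}\,dx>-\infty$.
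- **(F3)** (Cartwright–Levinson.) If $f\not\equiv0$ has type exactly $\pi\rho$, it has $2\rho r+o(r)$ zeros in $|z|\le r$.

The lower Beurling density of $X$ is
$$D^-(X)=\liminf_{r\to\infty}\ \inf_t\ \frac{\#(X\cap[t,t+r))}{r}.$$
A family of disjoint bounded intervals $I_j$ is *long* if
$$\sum_j\frac{|I_j|^2}{1+\operatorname{dist}(0,I_j)^2}=\infty .$$
It remains long when all intervals shorter than a given length are removed. The Beurling–Malliavin density $D^*(X)$ is the supremum of those $\sigma$ for which some long family satisfies $\#(X\cap I_j)\ge\sigma|I_j|$ for all $j$ [16]. One has
$$D^-(X)\le\limsup_{r\to\infty}\frac{\#(X\cap[-r,r])}{2r}\le D^*(X),$$
with equality for periodic sets. Finally, $\mu_n$ denotes the group of $n$-th roots of unity.

## II. Sampling Patterns and Modulo Samples

### A. Mathematical Model

We observe $y[t]=\mathscr M_\lambda(g(t))$ for $t$ in a known set $X$, where $g\in\mathcal B_\Omega$. As in [1], the *residual* is
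$$\varepsilon_g=g-\mathscr M_\lambda(g)\in2\lambda\mathbb Z.$$
Two signals $g_1,g_2$ give the same data exactly when $h=(g_1-g_2)/(2\lambda)$ satisfies $h(X)\subset\mathbb Z$. We call $X$ *identifying* if every $h\in\mathcal B_\Omega$ with $h(X)\subset\mathbb Z$ is constant.

### B. The Role of the Clock

**Proposition 1.** *For all $T,\epsilon>0$ there is a set $X=\{t_k\}_{k\in\mathbb Z}$ with $|t_k-kT|<\epsilon$ that is not identifying.*

*Proof.* The oscillation of $\cos\Omega t$ over an interval of length $\epsilon$ is bounded below, uniformly in the position of the interval. For large $A$, the function $A\cos\Omega t$ therefore takes an integer value at some $t_k\in[kT-\epsilon/2,kT+\epsilon/2]$, for every $k$. ∎

From now on $X\subset T\mathbb Z$. In Sections III and IV we rescale so that $T=1$ and write $\Omega=\pi\rho$. The Nyquist rate is then $\rho$.

## III. On Identifiability of Periodic Signals

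**Theorem 1 (Rational Values at Roots of Unity).** *Let $p(z)=\sum_{|j|\le d}c_jz^j$ be nonconstant, with $c_j\in\mathbb C$. Then $p(\zeta)\in\mathbb Q$ for at most $8d$ roots of unity $\zeta$.*

*Proof.* We use induction on $d$. If $p(z)=q(z^2)$, the bound for $q$ gives the bound for $p$. So assume that $p$ is not even, which is automatic for $d=1$. Suppose that $p$ is rational on a finite set $Z$ of more than $8d$ roots of unity.

Choose an odd $n$ such that every $\zeta\in Z$ has the form $\xi\omega$, with $\xi\in\mu_n$ and $\omega$ of $2$-power order. The *level* of $\zeta$ is the least $j\ge1$ with $\omega\in\mu_{2^j}$. Put $K_j=\mathbb Q(\mu_n,\mu_{2^j})$. For $j\ge2$ the extension $K_j/K_{j-1}$ is quadratic. Its nontrivial automorphism $\iota_j$ negates the roots of level $j$ and fixes those of lower level.

By Lagrange interpolation, the coefficients of $p$ lie in some $K_j$. Let $s\ge1$ be least such that $p(\omega z)$ has coefficients in $K_s$ for some $\omega$ of $2$-power order. Replace $p(z)$ by $p(\omega z)$ and $Z$ by $\omega^{-1}Z$.

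*Case $s\ge2$.* Let $p^\iota$ be obtained by applying $\iota_s$ to the coefficients. If $\zeta\in Z$ has level $j>s$, applying $\iota_j$ to the rational number $p(\zeta)$ gives $p(-\zeta)=p(\zeta)$. Otherwise, applying $\iota_s$ gives $p^\iota(\pm\zeta)=p(\zeta)$ for one choice of sign. Hence $\zeta$ is a zero of one of
$$p(z)-p(-z),\qquad p(z)-p^\iota(z),\qquad p(z)-p^\iota(-z).$$
The first is nonzero because $p$ is not even, and the second because $s$ is minimal. If the third vanished, then for $\omega$ of order $2^s$ the coefficients of $p(\omega z)$ would be fixed by $\iota_s$, again contradicting minimality. Thus $\#Z\le6d$, a contradiction.

*Case $s=1$.* Extend the $2$-adic valuation to $\overline{\mathbb Q}$, and let a bar denote reduction to $\overline{\mathbb F}_2$. Reduction is injective on $\mu_n$ and sends roots of $2$-power order to $1$. Since $2$ is unramified in $K_1$, the nonzero coefficients of $p$ have integer valuations.

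Subtract the rational number $p(\zeta_0)$ for some $\zeta_0\in Z$, and multiply by a power of $2$ so that the least valuation of a coefficient is $0$. Then $\bar p$ is nonzero and vanishes at $\bar\zeta_0$, so it is nonconstant. Therefore
$$Q(z)=z^{2d}\,\bar p(z)\,(\bar p(z)-1)$$
is a nonzero polynomial of degree at most $4d$. For $\zeta=\xi\omega\in Z$, the value $p(\zeta)$ is rational and $2$-integral, so it reduces to $0$ or $1$. Hence $Q(\bar\xi)=0$.

Fix a $\xi$ that occurs, and let $\zeta=\xi\omega\in Z$ have the highest level $j$ among the points with this $\xi$. There are at most $2^j$ such points. We claim that $\bar\xi$ is a root of $Q$ of multiplicity at least $2^{j-1}$.

This is clear for $j=1$. For $j\ge2$, the minimal polynomial of $\zeta$ over $K_1$ is $z^{2^{j-1}}+\xi^{2^{j-1}}$. It is monic and integral, it divides $z^d(p(z)-p(\zeta))$, and it reduces to $(z-\bar\xi)^{2^{j-1}}$. This proves the claim.

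Summing over $\xi$ gives $\#Z\le2\deg Q\le8d$, a contradiction. ∎

Thus any $8d+1$ modulo samples at distinct rational points of the period determine a trigonometric polynomial of degree $d$, up to a constant in $2\lambda\mathbb Z$. We shall use the theorem in the following form.

**Corollary 1.** *If $h\in\mathcal B_{\pi\rho}$ is nonconstant and has period $P\in\mathbb N$, then $h(k)\in\mathbb Z$ for at most $4\rho P$ residues $k$ modulo $P$.*

*Proof.* Write $h(t)=p(e^{2\pi it/P})$ with $d\le\rho P/2$. ∎

## IV. Recovery Conditions and a Reconstruction Algorithm

### A. Overview of the Argument

If two signals are close on a long interval, they agree exactly at those points of the interval where both are integers. Enough such agreements keep them close a little longer, which produces further agreements. The obstacle is that one signal may be an integer where the other narrowly misses. For a shift-invariant measure, narrow misses are rare, and we obtain periodicity. A comparison with the zeros of the derivative then transfers the conclusion to an individual signal, however irregular its sampling pattern.

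### B. Towards a Recovery Guarantee

#### 1) Zeros in the Past Control the Present

**Lemma 1.** *Let $0<\rho<\sigma$. There are $\delta,c>0$ with the following property. If $f\in\mathcal B_{\pi\rho}$, $x>0$, and $f$ has at least $\sigma r-\delta x$ zeros in $(x-r,x)$ for every $0<r\le x$, then*
$$|f(x)|\le e^{-cx}\|f\|_\infty .$$

*Proof.* Assume $\|f\|_\infty=1$. Let $0<a<1$ and $R=x/2$, and parametrize a disc by $z=x+R(s-a)$, $|s|<1$. Its Green function with pole at $x$ is $G(s)=\log|(1-as)/(s-a)|$.

The subharmonic function $\pi\rho|\operatorname{Im}z|$ has Riesz measure $\rho\,dt$ on $\mathbb R$, vanishes at $x$, and dominates $\log|f|$. Applying the Poisson–Jensen formula to both functions gives
$$\log|f(x)|\le\rho R(A_-+A_+)-\sum G, \tag{1}$$
where the sum runs over the zeros of $f$ in the disc, and
$$A_-=\int_{-1}^aG=\frac{1-a^2}{a}\log\frac1{1-a},\qquad A_+=\int_a^1G=\frac{1-a^2}{a}\log(1+a).$$
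Since $A_+/A_-\to0$ as $a\to1$, we can fix $a$, and then $M$, such that
$$\sigma A^M_->\rho(A_-+A_+),\qquad\text{where } A_-^M=\int_{-1}^a\min(G,M).$$

For $u>0$, the set $\{s\in(-1,a):G(s)>u\}$ is an interval $(a-r_u,a)$. Its image contains at least $\sigma Rr_u-\delta x$ zeros. Integrating over $0<u<M$ yields $\sum G\ge\sigma RA_-^M-M\delta x$. For small $\delta$, (1) gives the claim. ∎

**Lemma 2.** *Let $\rho,\sigma,\delta,c$ be as in Lemma 1. Let $f\in\mathcal B_{\pi\rho}$, $A\subset\{0,1,2,\dots\}$ and $\kappa,x_0>0$, with $\|f\|_\infty e^{-cx_0}\le\kappa$. Suppose that*

1. *$\#(A\cap(x-r,x))\ge\sigma r-\delta x$ whenever $x\ge x_0$ and $0<r\le x$;*
2. *for each $k\in A$, either $f(k)=0$ or $|f(k)|>\kappa$;*
3. *$|f|\le\kappa$ on $[0,x_0]$.*

*Then $f\equiv0$.*

*Proof.* Suppose $k$ is the least element of $A$ with $f(k)\ne0$. By conditions 2 and 3, $k>x_0$. Lemma 1 then gives $|f(k)|\le\kappa$, contradicting condition 2. So $f$ vanishes on $A$. Lemma 1 now gives $|f(x)|\le\|f\|_\infty e^{-cx}$ for all $x\ge x_0$, and (F2) forces $f\equiv0$. ∎

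#### 2) Periodicity above the Nyquist Rate

Let $\mathcal K=\{g\in\mathcal B_{\pi\rho}:\|g\|_\infty\le B\}$. This is a compact metrizable space on which the shift $\Theta g=g(\cdot+1)$ acts. Fix a finite set $F\subset\mathbb R$. For $g\in\mathcal K$ and a $\Theta$-invariant probability measure $\nu$, put
$$S_g=\{k\in\mathbb Z:g(k)\in F\},\qquad\sigma(\nu)=\nu\{g:g(0)\in F\}.$$

**Proposition 2.** *If $\nu$ is ergodic and $\sigma(\nu)>\rho$, then $\nu$ is carried by a single periodic orbit.*

*Proof.* Fix $\rho<\sigma<\sigma(\nu)$ and take $\delta,c$ from Lemma 1. Choose $\kappa>0$ smaller than all distances between distinct points of $F$, and so small that
$$\epsilon:=\nu\{g:0<\operatorname{dist}(g(0),F)\le\kappa\}\le\sigma(\nu)-\sigma .$$
Let $E_g=\{k\in\mathbb Z:0<\operatorname{dist}(g(k),F)\le\kappa\}$ be the set of narrow misses. By Birkhoff's theorem, there are $m$ and a set $\mathcal G$ of positive measure such that, for all $g\in\mathcal G$ and $x\ge0$,
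$$\big|\#(S_g\cap[0,x))-\sigma(\nu)x\big|\le\frac{\delta x}8+m,\qquad\big|\#(E_g\cap[0,x))-\epsilon x\big|\le\frac{\delta x}8+m .$$

Take $g,\tilde g\in\mathcal G$, and set $f=g-\tilde g$ and $A=(S_g\setminus E_{\tilde g})\cap[0,\infty)$. For $0<r\le x$,
$$\#(A\cap(x-r,x))\ge\sigma r-\delta x/2-4m-1 .$$
Fix $x_0\ge(8m+2)/\delta$ with $2Be^{-cx_0}\le\kappa$. Then condition 1 of Lemma 2 holds. Condition 2 holds as well: for $k\in A$ we have $g(k)\in F$, while $\tilde g(k)$ is either in $F$ or farther than $\kappa$ from $F$.

Consequently, distinct members of $\mathcal G$ differ by more than $\kappa$ somewhere on $[0,x_0]$. By compactness $\mathcal G$ is finite, so $\nu$ has an atom. The orbit of this atom is finite by invariance and has full measure by ergodicity. ∎

**Theorem 2 (Periodicity with Missing Terms).** *If $h\in\mathcal B_{\pi\rho}$ takes finitely many values on a set $X\subset\mathbb Z$ with $D^-(X)>\rho$, then $h$ has an integer period.*

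*Proof.* Let $F=h(X)$ and $B=\|h\|_\infty$. Choose $\sigma>\rho$ and $m$ such that
$$\#(X\cap I)\ge\sigma|I|-m\quad\text{for every bounded interval } I. \tag{2}$$
Since $F$ is closed, $S_g$ satisfies (2) for every $g$ in the orbit closure of $h$. This compact invariant set carries an ergodic measure $\nu$, and (2) gives $\sigma(\nu)\ge\sigma$. By Proposition 2, the orbit closure contains a function $h_0$ with an integer period.

The set $F-h_0(\mathbb Z)$ is finite. Let $\kappa>0$ be smaller than the modulus of each of its nonzero elements. Take $x_0\ge m/\delta$ with $2Be^{-cx_0}\le\kappa$, and choose $k$ such that $|\Theta^kh-h_0|\le\kappa$ on $[0,x_0]$. Lemma 2 with $A=(X-k)\cap[0,\infty)$ gives $\Theta^kh=h_0$. ∎

#### 3) Integer Values versus Critical Points

For a pattern with long gaps, Theorem 2 does not apply, and the signal could behave differently on different stretches. The next inequality handles all stretches at once. For $J=[a,b]$ with $a,b\in\mathbb Z$, let $N_Y(f;J)$ be the number of zeros of $f$ with $a<\operatorname{Re}z<b$ and $|\operatorname{Im}z|<Y$.

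**Lemma 3.** *Let $h\in\mathcal B_{\pi\rho}$ be nonconstant and let $S=\{k\in\mathbb Z:h(k)\in\mathbb Z\}$. For every $\epsilon>0$ there is $Y<\infty$ such that*
$$\#(S\cap J)\le4N_Y(h';J)+\epsilon|J|\qquad\text{whenever }|J|\ge Y.$$

*Proof.* Take $B=\|h\|_\infty$, $F=\mathbb Z\cap[-B,B]$ and an integer $\ell>1/\epsilon$. For $0<Y\le\infty$, define $\Phi_Y:\mathcal K\to[-\infty,\ell]$ by
$$\Phi_Y(g)=\begin{cases}\#(S_g\cap[0,\ell))-4N_Y(g';[0,\ell]),&g\text{ nonconstant},\\ 1,&g\text{ constant}.\end{cases}$$

*Step 1: $\Phi_Y$ is upper semicontinuous for finite $Y$.* At a nonconstant function, this follows from Hurwitz's theorem and the closedness of $F$. A nonconstant $g$ close to a constant oscillates by less than $1$ on $[0,\ell]$. It therefore takes the same value at all $q$ points of $S_g\cap[0,\ell)$. By Rolle's theorem, $\Phi_Y(g)\le q-4\max(q-1,0)\le1$.

*Step 2: $\int\Phi_\infty\,d\nu\le1$ for every invariant probability measure $\nu$.* By the ergodic decomposition we may assume that $\nu$ is ergodic. If $\nu$ is carried by the constants, the claim is clear. Otherwise almost every $g$ is nonconstant. The exponential type of $g$ is a shift-invariant Borel function, so it almost surely equals some $\pi\rho_\nu>0$.

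We have
$$\sigma(\nu)\le4\rho_\nu . \tag{3}$$
Indeed, if $\sigma(\nu)>\rho_\nu$, then Proposition 2, applied with $\rho_\nu$, shows that $\nu$ is uniform on a periodic orbit. Corollary 1 then gives (3).

Let $V(g)$ count all zeros of $g'$ with real part in $[0,1)$. For $r\in\mathbb N$, the sum $\sum_{|k|\le r}V(\Theta^kg)$ is at least the number of zeros of $g'$ in $|z|\le r$. By (F3) and Birkhoff's theorem, $\int V\,d\nu\ge\rho_\nu$. The strip $0<\operatorname{Re}z<\ell$ contains $\ell-1$ translates of the column counted by $V$. Together with (3), this gives
$$\int\Phi_\infty\,d\nu\le\ell\sigma(\nu)-4(\ell-1)\rho_\nu\le\sigma(\nu)\le1 .$$

*Step 3: conclusion.* If the lemma fails, there are intervals $J_j=[a_j,b_j]$ with $|J_j|\ge j$ and
$$\#(S\cap J_j)>4N_j(h';J_j)+\epsilon|J_j| .$$
Let $\nu_j$ be the average of the point masses at $\Theta^kh$ for $a_j\le k\le b_j-\ell$. A subsequence converges weakly to an invariant measure $\nu$.

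All but at most $2\ell$ points of $S\cap J_j$ lie in $\ell$ of the windows $[k,k+\ell)$. The real part of each zero of $h'$ lies in at most $\ell$ of them. Hence, for fixed $Y\le j$,
$$\sum_{k=a_j}^{b_j-\ell}\Phi_Y(\Theta^kh)\ge\ell\,(\epsilon|J_j|-2\ell).$$
By Step 1, $\int\Phi_Y\,d\nu\ge\ell\epsilon$. Letting $Y\to\infty$, monotone convergence gives $\int\Phi_\infty\,d\nu\ge\ell\epsilon>1$. This contradicts Step 2. ∎

We can now prove the main result. The remaining argument is the elementary half of the Beurling–Malliavin theorem [16], which we include because the zeros may be complex.

**Theorem 3 (Unlimited Sampling with Missing Samples).** *Every $X\subset\mathbb Z$ with $D^*(X)>4\rho$ is identifying for $\mathcal B_{\pi\rho}$.*

*Proof.* Suppose that a nonconstant $h\in\mathcal B_{\pi\rho}$ is integer-valued on $X$. Choose $\rho<\rho_2<\rho_1$, $0<\theta<1/2$ and a long family $(I_j)$ with
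$$\#(X\cap I_j)\ge(4\rho_1+4\theta)|I_j| .$$
We may assume that all the $I_j$ are as long as needed.

Let $I$ be one of them, of length $n$. Let $J\subset I$ be the largest interval with integer endpoints at distance at least $\theta n$ from the ends of $I$. Passing from $I$ to $J$ loses at most $2\theta n+2$ points of $X$. Lemma 3 with $\epsilon=\theta$ therefore gives a $Y$, independent of $I$, such that $f=h'/\|h'\|_\infty$ satisfies
$$N_Y(f;J)\ge\rho_1n. \tag{4}$$

Let $G_H$ be the Green function of the strip $|\operatorname{Im}z|<H$. For real $s$ we have $G_1(s,0)=\log\coth(\pi|s|/4)$, whose integral over $\mathbb R$ is $\pi$. Fix $\alpha>0$ so small that
$$\int_{|s|<\theta/\alpha}G_1(s,0)\,ds>\pi\rho_2/\rho_1 .$$
By Fatou's lemma, this inequality persists when the pole is moved to $iv$ with $|v|$ small. Put $H=\alpha n$. For large $n$, scaling shows that every zero $w$ counted in (4) satisfies
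$$\int_IG_H(x,w)\,dx\ge\pi H\rho_2/\rho_1 .$$

Since $|f|\le e^{\pi\rho H}$ in the strip, we have $\log|f(x)|\le\pi\rho H-\sum_wG_H(x,w)$. Integrating over $I$ and using (4),
$$\int_I\log|f|\,dx\le-c_1n^2,\qquad c_1=\pi\alpha(\rho_2-\rho)>0 .$$
As $\log|f|\le0$ on $\mathbb R$, it follows that
$$\int_{\mathbb R}\frac{\log|f(x)|}{1+x^2}\,dx\le-c_1\sum_j\frac{|I_j|^2}{1+(\operatorname{dist}(0,I_j)+|I_j|)^2}.$$
This series diverges. Its terms with $|I_j|\le\operatorname{dist}(0,I_j)$ are comparable to those in the definition of a long family, and the other terms are at least $1/5$. This contradicts (F2). ∎

#### 4) Recovery in the Presence of Bounded Noise

Suppose now that we observe $y_\eta[k]=\mathscr M_\lambda(g(k))+\eta[k]$ for $k\in X$, where $|\eta[k]|\le b_0$ and $\|g\|_\infty\le\beta$.

> **Algorithm 1: Recovery from Incomplete Noisy Modulo Samples**
>
> **Data:** $y_\eta$, $\beta$, $b_0$ and a window size $W$.
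>
> 1) For each pair of consecutive points $k<k'$ of $X$, find $\tilde g\in\mathcal B_{\pi\rho}$ with $\|\tilde g\|_\infty\le\beta$ and values $\tilde\varepsilon[j]\in2\lambda\mathbb Z$ such that $|\tilde g(j)-y_\eta[j]-\tilde\varepsilon[j]|\le b_0$ for all $j\in X\cap[k-W,k+W]$. Record the increment $\tilde\varepsilon[k']-\tilde\varepsilon[k]$.
>
> 2) Sum the recorded increments, starting from $0$ at one point of $X$.
>
> 3) Add the result to $y_\eta$ to obtain $\tilde\gamma$.

The first step is always feasible, since the true signal and its residual qualify. It is a search through finitely many vectors $\tilde\varepsilon$, each giving a convex feasibility problem.

**Theorem 4 (Local Recovery with Noise).** *Let $X\subset\mathbb Z$ satisfy (2) with $\sigma>4\rho$. There are $b_0>0$ and $W<\infty$, depending only on $\rho,\sigma,m,\beta,\lambda$, such that Algorithm 1 returns*
$$\tilde\gamma[k]=g(k)+\eta[k]+2\lambda m_0,\qquad k\in X,$$
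*with a single integer $m_0$.*

*Proof.* By (2), the gaps of $X$ are bounded, and we take $W$ larger than all of them. It suffices to show that each recorded increment equals $\varepsilon_g(k')-\varepsilon_g(k)$.

Otherwise there is a sequence of failures with $b_0\to0$ and $W\to\infty$. Translate each one so that $k=0$. Along a subsequence, $k'$ is constant, the patterns converge pointwise to a set $X_\infty$ satisfying (2), and the functions $h=(g-\tilde g)/(2\lambda)$ converge to some $h_\infty\in\mathcal B_{\pi\rho}$.

At each sampling point $j$ in the window, $h(j)$ is within $b_0/\lambda$ of the integer $(\varepsilon_g(j)-\tilde\varepsilon[j])/(2\lambda)$. Hence $h_\infty(X_\infty)\subset\mathbb Z$, and $h_\infty$ is constant by Theorem 3. The integers at $j=0$ and $j=k'$ therefore eventually coincide, so the increment was correct. This is a contradiction. ∎

Beurling's sampling theorem [17] states that $\|f\|_\infty\le C\sup_X|f|$ for $f\in\mathcal B_{\pi\rho}$ when $D^-(X)>\rho$, with $C=C(X,\rho)$. Thus any function in $\mathcal B_{\pi\rho}$ that fits $\tilde\gamma$ to within $b_0$ is uniformly within $2Cb_0$ of $g+2\lambda m_0$.

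## V. Examples

### A. Sharpness of the Theorems

Let $T=\pi/(6\Omega)$ and $h(t)=2\cos\Omega t$. Then $h(kT)$ is an integer at eight of every twelve grid points:

| $k \bmod 12$ | 0 | 2 | 3 | 4 | 6 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| $h(kT)$ | 2 | 1 | 0 | −1 | −2 | −1 | 0 | 1 |

These instants have density $8/(12T)=4\Omega/\pi$, and on them $g$ and $g+2\lambda h$ have the same modulo samples. This completes the proof of the theorem stated in the Introduction.

For a general clock, take $q=\lceil\pi/(6\Omega T)\rceil$ and $h(t)=2\cos(\pi t/(6qT))$. This gives a non-identifying subset of $T\mathbb Z$ of density at least $4\Omega/(\pi+6\Omega T)$. So the factor four is also approached as $T\to0$ in any manner.

Theorem 1 is attained for every $d$ by $z^d+z^{-d}$. Theorem 2 fails when $D^-(X)=\rho$, as shown by $X=q\mathbb Z$, $\rho=1/q$ and $h(t)=\sin(\pi t/q)/(\pi t/q)$.

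### B. Patterns That Work at Any Rate above Nyquist

The factor four is a worst case. Normalize $T=1$, and suppose that $\rho<1/3$, that $D^-(X)>\rho$, and that $X$ meets every residue class to every modulus. We claim that $X$ is identifying.

Let $h\in\mathcal B_{\pi\rho}$ satisfy $h(X)\subset\mathbb Z$. By Theorem 2, $h$ is a trigonometric polynomial with an integer period, so $h(\mathbb Z)\subset\mathbb Z$. The difference argument of [1], [6] now applies. The operator $\Delta h=h(\cdot+1)-h$ multiplies each Fourier coefficient by a number of modulus at most $2\sin(\pi\rho/2)<1$. For large $N$, the integer sequence $\Delta^Nh$ therefore vanishes. So $h|_{\mathbb Z}$ is a bounded polynomial, hence constant, and $h$ is constant because $\rho<1$.

An example is $X=\{\lfloor k\vartheta\rfloor:k\in\mathbb Z\}$ with $\vartheta$ irrational and $1<\vartheta<1/\rho$. Its density can be arbitrarily close to the Nyquist rate.

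### C. Lost and Corrupted Samples

At the rate $T=1/(2\Omega e)$ of [1], Theorem 3 requires only that a fraction greater than $2/(\pi e)\approx0.235$ of the samples survive.

It also gives uniqueness in the presence of outliers, a direction raised in [1]. Suppose two signals each match the data outside an unknown set containing at most a fraction $\epsilon$ of the grid, in upper density. They then have equal modulo samples on a fraction at least $1-2\epsilon$. At this rate, the signal remains determined for $\epsilon=0.38$, whatever its amplitude.

## VI. Conclusion

### A. Summary of Results

For bounded bandlimited signals, modulo sampling tolerates every pattern of missing samples that leaves more than four times the Nyquist density, and four is the smallest such constant. The guarantee depends on the presence of a common clock but not on its speed. For patterns of lower Beurling density between one and four times Nyquist, every remaining ambiguity is periodic.

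### B. Future Directions

- **Effective recovery.** Theorem 4 comes from compactness, and Algorithm 1 is an exhaustive search. Explicit values of $b_0$ and $W$, and a fast decoder, remain to be found.
- **Periodicity on sets with long gaps.** We do not know whether $D^-$ can be replaced by $D^*$ in Theorem 2.
- **Fixed clocks.** For general $T$, our bounds place the critical density between $4\Omega/(\pi+6\Omega T)$ and $4\Omega/\pi$. Its exact value is open.
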